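# Inference with paired clusters when many matchings are tried

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign-change test of a treatment effect that is identified across clusters requires each treated cluster to be matched with an untreated one. I determine how far the significance level must be lowered if $B$ matchings are drawn at random and the smallest $p$-value is reported. The cluster-level estimates are independent, continuous, and symmetric but otherwise arbitrarily heterogeneous, and the number $q_1$ of treated clusters grows. If a share $\rho\in(0,1)$ of the untreated clusters is left unmatched, $B\to\infty$, and $\log B=o(q_1)$, then the largest valid level is $B^{-\gamma+o(1)}$ with $\gamma=1/\log_2(1+1/\rho)$. If the two groups have equal size and the nominal level is below $1/4$, then no adjustment is needed in the limit if and only if $B=o(q_1)$, and a fixed adjustment suffices if and only if $B$ grows at most polynomially. Beyond that range the level is roughly $2^{-\kappa}$, where $\kappa$ solves $(q_1/\sqrt\kappa)^\kappa=B$ and is capped at $q_1$. For a 5% test, the asymptotic upper and lower bounds on this exponent differ by less than 2.5%.

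## 1. Introduction

Policies are often assigned to entire states, schools, or villages, so that their effects can only be learned by comparing clusters. The sign-change test of Canay, Romano, and Shaikh (2017) remains valid in this situation even if the clusters are very heterogeneous. To apply it, the researcher matches every treated cluster with an untreated one. Each matching gives a valid test, but different matchings give different $p$-values. This ambiguity is part of the motivation for the placebo test of Hagemann (2019a), which needs no matching. In his simulations, Hagemann draws the matching for the sign-change test at random and cautions that the many possible matchings may call for a costly multiple testing correction.

In this paper, I ask how that cost depends on the extent of the search. A researcher draws $B$ random matchings and reports the smallest $p$-value. The Bonferroni inequality treats this as $B$ separate tests. How many tests has the researcher effectively run? I study the worst case over independent, continuous, symmetric cluster-level estimates as the numbers $q_1\le q_0$ of treated and untreated clusters grow.

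The answer depends on whether the design is balanced. Suppose first that a share $\rho\in(0,1)$ of the untreated clusters goes unused in each matching. If $B\to\infty$ and $\log B=o(q_1)$, the effective number of tests is $B^{\gamma+o(1)}$, where
$$\gamma=\frac{\log 2}{\log(1+1/\rho)}.$$
For example, with three untreated clusters for every two treated ones, $B$ draws count as about $\sqrt B$ tests. Normal estimates attain this worst case.

If $q_1=q_0$, searching is much cheaper. At any nominal level below $1/4$, a search over $o(q_1)$ matchings is asymptotically free, and no larger search is. A polynomially large search costs a bounded factor. A still larger search counts as roughly $2^\kappa$ tests, where $\kappa$ is of order $\log B/\log q_1$ until it reaches $q_1$. On the logarithmic scale, the Bonferroni correction is then too large by a factor of order at least $\log q_1$.

Earlier work deals with the ambiguity by avoiding a search for the smallest $p$-value. Hagemann (2023) averages the $p$-values over matchings and doubles the result, using an inequality of Rüschendorf (1982). Lau (2025) selects a matching that maximizes estimated local power. Hagemann (2019b) adjusts the level of an unmatched permutation test for heterogeneous normal estimates. In observational matching, Morucci, Noor-E-Alam, and Rudin (2022) compute the range of a test statistic over acceptable matchings. Guo and Shah (2025) and Gasparin, Wang, and Ramdas (2025) give general methods for combining repetitions of a randomized test. The danger of re-pairing observations was already noted by Fisher (1935, Chapter III), who criticized Galton for pairing Darwin's plants in order of height; see also Hodges (1955). I use Galton's sorted pairing for the lower bounds in the balanced case. To the best of my knowledge, none of this work determines the correction as a function of the number of matchings tried.

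The paper is organized as follows: Section 2 defines the search and the adjusted level. Section 3 states the main results. Section 4 illustrates them and derives their consequences for power. Section 5 concludes. The appendix contains auxiliary results and proofs.

I use the following notation: $|A|$ is the cardinality of a set $A$, $\Phi$ is the standard normal distribution function, and $a\lesssim b$ means that $a\le Cb$ for a constant $C$ that does not depend on $q_1$, $q_0$, $B$, or the data. Limits are as $q_1\to\infty$, and $q_0$ and $B$ may depend on $q_1$.

## 2. Paired inference when several matchings are tried

This section describes the test and the object to be determined. Each of $q_1$ treated clusters provides an estimate $X_k$ of $\theta_0+\beta$. Each of $q_0$ untreated clusters provides an estimate $Y_l$ of $\theta_0$. The goal is to test $H_0\colon\beta=0$ against $\beta>0$. Let $q=q_1+q_0$. I take $q_1\le q_0$; otherwise, exchange the groups and change all signs.

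**Example 2.1** (Difference in differences). Each cluster is a state observed over time. Within each state, regress the outcome on a constant, covariates, and an indicator for the periods after a reform. The coefficient on the indicator is $X_k$ in a state that adopted the reform and $Y_l$ in a state that did not. Here $\theta_0$ is the common trend and $\beta$ is the effect of the reform. □

A *matching* is an injective map $\tau\colon\{1,\dots,q_1\}\to\{1,\dots,q_0\}$. It produces differences $D_k=X_k-Y_{\tau(k)}$ and the sign-change $p$-value
$$p(\tau)=\frac1{2^{q_1}}\Big|\Big\{\xi\in\{-1,1\}^{q_1}:\sum_k\xi_kD_k\ge\sum_kD_k\Big\}\Big|=\frac1{2^{q_1}}\Big|\Big\{A\subset\{1,\dots,q_1\}:\sum_{k\in A}D_k\le0\Big\}\Big|.\tag{2.1}$$
Using the $t$ statistic in place of the sum gives the same $p$-value because $\sum_kD_k^2$ is unaffected by sign changes.

Let $\tau_1,\dots,\tau_B$ be uniformly distributed matchings that are independent of one another and of the data, and put
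$$\hat p_B=\min_{b\le B}p(\tau_b).$$
For a class $\mathcal P$ of null distributions, the *adjusted level* is
$$\alpha_B=\sup\Big\{c\ge0:\sup_{P\in\mathcal P}P(\hat p_B\le c)\le\alpha\Big\}.\tag{2.2}$$
Probabilities refer to both the data and the draws. The ratio $\alpha/\alpha_B$ is the effective number of tests. Throughout, the nominal level $\alpha\in(0,1/4)$ is fixed.

**Algorithm 2.2** (Adjusted search).

1. Draw $\tau_1,\dots,\tau_B$.
2. Compute $p(\tau_b)$ as in (2.1) for each $b$.
3. Reject $H_0$ if $\hat p_B<\alpha_B$.

*Remarks.* (i) By (2.2) and continuity of probability from below, Algorithm 2.2 has level $\alpha$ over $\mathcal P$. No larger constant threshold has this property.

(ii) The adjusted level is nonincreasing in $B$. It is at least $2^{-q_1}$ because the empty set is always counted in (2.1). □

## 3. Assumptions and asymptotics of the adjusted level

This section determines the behavior of $\alpha_B$, first for unbalanced and then for balanced designs. I impose a single condition on the data.

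**Assumption 3.1.** *Under $H_0$, the variables $X_1,\dots,X_{q_1},Y_1,\dots,Y_{q_0}$ are independent, continuously distributed, and symmetric about $\theta_0$.*

Denote this class of distributions by $\mathcal S$. Let $\mathcal N\subset\mathcal S$ be the normal distributions with arbitrary positive variances. Unless a class is named, each result holds for both $\mathcal P=\mathcal S$ and $\mathcal P=\mathcal N$. Under Assumption 3.1, every $p(\tau)$ is uniform on $\{1,\dots,2^{q_1}\}/2^{q_1}$, so that
$$\alpha/B\le\alpha_B\le\alpha+2^{-q_1}.$$

Assumption 3.1 describes the usual limit with large clusters. For fixed $q$ and $B$, suppose the centered and rescaled cluster-level estimates converge weakly to a member of $\mathcal S$. Then the distribution of $\hat p_B$ converges as well, because (2.1) is locally constant outside finitely many hyperplanes of probability zero. The results below therefore let the cluster sizes grow first and the number of clusters second.

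If $q_0>q_1$, a matching also decides which untreated clusters are discarded. Let
$$\rho=1-\frac{q_1}{q_0}\qquad\text{and}\qquad\gamma=\frac1{\log_2(1+1/\rho)}.$$
The following result shows that the worst-case rejection probability jumps from zero to one at the threshold $B^{-\gamma}$.

**Theorem 3.2.** *Suppose $\rho$ stays in a compact subset of $(0,1)$, $B\to\infty$, and $\log B=o(q_1)$. For every $\varepsilon>0$,*

*(i) $\sup_{P\in\mathcal P}P(\hat p_B\le B^{-\gamma-\varepsilon})\to0$ and*

*(ii) $\sup_{P\in\mathcal P}P(\hat p_B\le B^{-\gamma+\varepsilon})\to1$.*

*In particular, $\alpha_B=B^{-\gamma+o(1)}$.*

*Remark.* The worst case in (ii) is simple. On the order of $\log B$ untreated clusters are much noisier than all others, and one of the draws discards all of those whose estimates have the wrong sign. Part (i) shows that no other pattern of heterogeneity gives a larger exponent. Its proof reduces the problem to an inequality for a single cluster (Lemma A.2), in the way that hypercontractive inequalities are reduced to two-point inequalities (O'Donnell, 2014). □

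I now turn to $q_1=q_0$. Every matching then uses all clusters, and $\sum_kD_k$ does not depend on $\tau$. A search can only change the reference distribution. The next result holds in finite samples and shows when this begins to matter.

**Theorem 3.3.** *Suppose $q_1=q_0\ge2$. For every $B\ge1$ and $c\in(0,1/4)$,*
$$(c-2^{-q_1})\Big(1+\frac{(1-1/q_1)-(1-1/q_1)^B}{2}\Big)\le\sup_{P\in\mathcal P}P(\hat p_B\le c)\le c+\frac32\Big(\frac B{q_1}\Big)^{1/3}.$$
*In particular, $\alpha_B\to\alpha$ if and only if $B/q_1\to0$.*

*Remark.* The proof shows that the upper bound with $B=1$ also holds for the average of $p(\tau)$ over all matchings. For scalar differences in a balanced design, the factor of two used by Hagemann (2023) is therefore unnecessary as $q_1\to\infty$, uniformly over $\mathcal S$. □

For larger searches, note that $t\mapsto t\log(q_1/\sqrt t)$ is increasing on $[0,q_1]$ if $q_1\ge3$. Define
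$$\kappa=\max\big\{t\in[0,q_1]:t\log(q_1/\sqrt t)\le\log B\big\}.$$
If $1\le\kappa<q_1$, then $\kappa$ lies between $\log B/\log q_1$ and twice that number.

**Theorem 3.4.** *Suppose $q_1=q_0$ and $\log B/\log q_1\to\infty$. If $\mathcal P=\mathcal S$, then*
$$\cos^2(\pi\alpha)\le\liminf\frac{\log_2(1/\alpha_B)}\kappa\le\limsup\frac{\log_2(1/\alpha_B)}\kappa\le1.$$
*If $\mathcal P=\mathcal N$, the same holds with $\cos^2(\pi\alpha)$ replaced by a positive constant.*

*Remarks.* (i) For $\alpha=.05$, $\cos^2(\pi\alpha)\approx.9755$. For $\alpha=.01$, it is about $.9990$. I do not know whether the limit exists.

(ii) The form of $\kappa$ has a simple explanation. Suppose $t$ clusters in each group are much noisier than the rest. Pairing them in order of their values tends to give many differences of the same sign. This survives if each partner is displaced by somewhat fewer than $\sqrt t$ positions. A random matching achieves that with probability of about $(\sqrt t/q_1)^t$, so $B$ draws can align about $\kappa$ pairs. Each aligned pair can halve the $p$-value. The upper bound uses a covering argument (Lemma A.5) to show that nothing more can be gained.

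(iii) It matters that the matchings are random. In the construction for the lower bound, the sorted pairing of $r$ treated and $r$ untreated clusters is determined by $2r$ signs. A deliberately chosen list of $4^r$ matchings therefore already requires a level of at most $2^{-(\cos^2(\pi\alpha)-o(1))r}$ as $r\to\infty$. □

**Corollary 3.5.** *Suppose $q_1=q_0$. Then $\liminf\alpha_B>0$ if and only if $\log B=O(\log q_1)$.*

## 4. Examples

This section evaluates the exponent in Theorem 3.2 and compares the adjusted search with the placebo test.

**Example 4.1** (Difference in differences, continued). Suppose there are more control states than reform states. The exponent in the effective number of tests $B^{\gamma+o(1)}$ is as follows:

| $q_0/q_1$ | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $\gamma$ | .279 | .500 | .631 | .756 | .855 |

The exponent is always below the Bonferroni value of one. However, it vanishes only logarithmically as $\rho\downarrow0$, so even a small surplus of control states makes searching expensive. □

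**Example 4.2** (Two variances). Let $q_1=q_0$ and suppose the estimates are independent with $X_k\sim\mathrm N(\theta_0+\beta,\sigma_1^2)$ and $Y_l\sim\mathrm N(\theta_0,\sigma_0^2)$, where $\sigma_1\ne\sigma_0$ are fixed and positive. Put $\sigma^2=\sigma_1^2+\sigma_0^2$. Against $\beta=\delta\sigma/\sqrt{q_1}$, the placebo test has limiting power $\Phi(\delta+\Phi^{-1}(\alpha))$ by the standard theory of balanced permutation tests (Romano, 1990). □

**Proposition 4.3.** *In the situation of Example 4.2,*

*(i) if $\log B=o(q_1)$, the power of Algorithm 2.2 against $\beta=\delta\sigma/\sqrt{q_1}$ is $\Phi(\delta+\Phi^{-1}(\alpha_B))+o(1)$, and*

*(ii) Algorithm 2.2 is consistent against every fixed $\beta>0$ if and only if $\log B=o(q_1\log q_1)$.*

Within the range of part (i), the adjusted search therefore has the local power of the placebo test exactly when $B=o(q_1)$. Its local power stays bounded away from zero exactly when $B$ grows at most polynomially.

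## 5. Conclusion

I determine the cost of trying several random matchings in the sign-change test with independent, symmetric, heterogeneous cluster-level estimates. With a fixed proportional surplus of untreated clusters and a subexponential search, the effective number of tests is an explicit power of the number of draws. In a balanced design, the search is free below a linear threshold, has bounded cost in the polynomial range, and counts as roughly $2^\kappa$ tests beyond it.

Apart from the bounds in Theorem 3.3, the results are asymptotic, and Theorems 3.2 and 3.4 hold on a logarithmic scale. They do not provide critical values for a given small sample. The exact constant in Theorem 3.4 and designs with $0<q_0-q_1=o(q_1)$ remain open.

## Appendix A. Technical results

This section sets up notation and states the auxiliary results. By location invariance, take $\theta_0=0$. Rank the $q$ estimates by absolute value, $a_1>\dots>a_q>a_{q+1}:=0$. Let $\ell_i=1$ if the cluster with rank $i$ is treated and $\ell_i=-1$ otherwise. Let $\eta_i$ be $\ell_i$ times the sign of that cluster's estimate. A matched pair with ranks $i$ and $i'$ has difference $\eta_ia_i+\eta_{i'}a_{i'}$.

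Under Assumption 3.1 and conditional on $(a_i,\ell_i)_{i\le q}$, the $\eta_i$ are independent fair signs. All upper bounds on null rejection probabilities below are conditional on $(a_i,\ell_i)_{i\le q}$ and uniform in these quantities.

For a set $R$ of pairs in $\tau$, let $p_{-R}$ be the $p$-value computed from the pairs outside $R$. Counting only sets $A$ in (2.1) that avoid $R$ gives
$$p(\tau)\ge2^{-|R|}p_{-R},\quad\text{and }p_{-R}\ge\tfrac12\text{ if the differences outside }R\text{ have a nonpositive sum.}\tag{A.1}$$

Define $S_j=\sum_{i\le j}\eta_i$, $L_j=\sum_{i\le j}\ell_i$, and $G(t)=|\{l:Y_l<t\}|-|\{k:X_k<t\}|$. If $q_1=q_0$, counting the estimates above $t$ and below $-t$ shows that
$$G(t)=\frac{S_j+L_j}2\quad\text{and}\quad G(-t)=\frac{S_j-L_j}2\qquad\text{for }a_{j+1}<t<a_j.\tag{A.2}$$

Finally, let $I(y)=y\tanh y-\log\cosh y=\int_0^{|y|}t\,\mathrm{sech}^2(t)\,dt$. This function increases in $|y|$ from $0$ to $\log2$, has bounded derivatives of all orders, and satisfies $I(y)\ge c_0\min\{y^2,1\}$ for some $c_0>0$.

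The first lemma is the classical change-of-measure lower bound from large deviations theory.

**Lemma A.1.** *Let $p$ be the sign-change $p$-value of finitely many differences $D_k$, not all zero. For $\nu>0$, put $F=\sum_k\log(1+\tanh\nu D_k)$ and $H=\sum_kI(\nu D_k)$. If $F\le H-2\sqrt H$, then $p\ge\frac12e^{-H-2\sqrt H}$.*

The next three lemmas are used for unbalanced designs.

**Lemma A.2.** *Let $\rho\in(0,1)$ and $s=\log_2(1+1/\rho)$. For $0\le t\le1$,*
$$\big(\rho+(1-\rho)(1+t)^s\big)\big(\rho+(1-\rho)(1-t)^s\big)\le1.$$

**Lemma A.3.** *Suppose $\rho$ stays in a compact subset of $(0,1)$ and $g_1,\dots,g_{q_0}$ stay in a compact subset of $(0,\infty)$. If $A$ is a uniformly distributed subset of $\{1,\dots,q_0\}$ of size $q_1$, then $\mathrm E\prod_{l\in A}g_l\lesssim\prod_{l\le q_0}(\rho+(1-\rho)g_l)$.*

**Lemma A.4.** *Suppose $x=\log B\to\infty$ and $x=o(q_0)$. Let $u_1,\dots,u_q\ge0$ be nonrandom with $\sum_i\min\{u_i^2,1\}\lesssim x$. Let $\varphi$ be a fixed bounded function with four bounded derivatives and $\varphi(0)=0$. Then*
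$$\max_{b\le B}\Big|\sum_{\{i,i'\}\in\tau_b}\varphi(\eta_iu_i+\eta_{i'}u_{i'})-\sum_{i\text{ used by }\tau_b}\varphi(\eta_iu_i)\Big|=o_P(x).$$

The remaining lemmas assume $q_1=q_0$. For an integer $1\le K\le q$, define
$$W=\sum_{i\le q}\eta_i\min\{a_i,a_{K+1}\}\qquad\text{and}\qquad V^2=\sum_{i\le q}\min\{a_i^2,a_{K+1}^2\}.$$

**Lemma A.5.** *Let $g$ and $\Lambda$ be positive integers with $\max_{j\le K}S_j\le g$. Call a pair close if both of its ranks are at most $K$ and differ by less than $\Lambda$. A matching with $N$ close pairs contains a set $R$ of pairs with positive differences such that $|R|\le N+\Lambda+4gK/\Lambda$ and the differences outside $R$ sum to at most $W$.*

**Lemma A.6.** *Fix $\varepsilon>0$. Suppose $\kappa\to\infty$, $\kappa<q_1$, and $K=\lceil\kappa^{1+\varepsilon}\rceil<q$. With probability approaching one, each of $\tau_1,\dots,\tau_B$ satisfies*
$$\sum_{k:D_k<0}\min\{D_k^2,a_{K+1}^2\}\ge V^2/64.$$

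**Lemma A.7.** *Fix $\varepsilon\in(0,1)$ and suppose $\kappa\to\infty$. Let $r=\lfloor(1-\varepsilon)\kappa\rfloor$ and $h=\lfloor\sqrt r/\log r\rfloor$. List $r$ treated and $r$ untreated clusters in orders that may depend on the data. Cut both lists into consecutive blocks of length $h$, where the last block may be shorter. Call a matching aligned if it maps each treated block onto the corresponding untreated block. With probability approaching one, at least one of $\tau_1,\dots,\tau_B$ is aligned.*

## Appendix B. Proofs

*Proof of Lemma A.1.* Let $y_k=\nu D_k$ and
$$Z(\xi)=\sum_k\log(1+\xi_k\tanh y_k)=\sum_k(\xi_ky_k-\log\cosh y_k).$$
Then $p$ is the probability that $Z(\xi)\ge F$ for uniformly distributed signs $\xi$. The function $e^Z$ is the density of a product measure $Q$ with respect to the uniform distribution. Under $Q$, the variable $Z$ has mean $H$ and variance $\sum_ky_k^2\,\mathrm{sech}^2(y_k)$. The integral formula for $I$ bounds this variance by $2H$. Chebyshev's inequality gives $Q(|Z-H|\le2\sqrt H)\ge1/2$, and therefore
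$$p\ge\mathrm E_Q\,e^{-Z}1\{|Z-H|\le2\sqrt H\}\ge\tfrac12e^{-H-2\sqrt H}.\qquad\square$$

*Proof of Lemma A.2.* We have $s>1$, $(1+\rho)/\rho=2^s$, and $(1-\rho)/\rho=2^s-2$. The left-hand side of the inequality equals $1+\rho(1-\rho)(f(t)-2^s)$, where
$$f(t)=(1+t)^s+(1-t)^s+(2^s-2)(1-t^2)^s.$$
Note that $f(0)=f(1)=2^s$. For $0<t<1$,
$$\frac{f'(t)}{2st(1-t^2)^{s-1}}=\frac{(1-t)^{1-s}-(1+t)^{1-s}}{2t}-(2^s-2).$$
The power series of $(1-t)^{1-s}$ has nonnegative coefficients, so the right-hand side is nondecreasing in $t$. Hence $f'$ can change sign only from negative to positive, and $f$ is maximal at an endpoint. □

*Proof of Lemma A.3.* The set $A$ can be generated by including each $l$ independently with probability $1-\rho$ and conditioning on $|A|=q_1$. Hence
$$\mathrm E\prod_{l\in A}g_l=\frac{P(N'=q_1)}{P(N=q_1)}\prod_{l\le q_0}\big(\rho+(1-\rho)g_l\big).$$
Here $N$ is binomial with parameters $q_0$ and $1-\rho$, and $N'$ is a sum of independent Bernoulli variables with success probabilities $(1-\rho)g_l/(\rho+(1-\rho)g_l)$. These probabilities are bounded away from zero and one. The characteristic function of $N'$ is at most $\exp(-(1-\cos t)\operatorname{Var}N')$ in modulus, so Fourier inversion gives $P(N'=q_1)\lesssim q_0^{-1/2}$. Because $\mathrm EN=q_1$, Stirling's formula gives $q_0^{-1/2}\lesssim P(N=q_1)$. □

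*Proof of Lemma A.4.* Put $w_i=\min\{u_i^2,1\}$ and
$$\Delta_{i,i'}=\varphi(\eta_iu_i+\eta_{i'}u_{i'})-\varphi(\eta_iu_i)-\varphi(\eta_{i'}u_{i'})+\varphi(0).$$
This is a first difference in each of two variables, so $|\Delta_{i,i'}|\lesssim\sqrt{w_iw_{i'}}$. Its mean is a symmetric second difference in each variable, so $|\mathrm E\Delta_{i,i'}|\lesssim w_iw_{i'}$.

Let $v(\tau)=\sum_{\{i,i'\}\in\tau}w_iw_{i'}$ and fix $\delta\in(0,1)$. Given $\tau$, the $\Delta_{i,i'}$ are independent. By Hoeffding's (1963) inequality, there is a constant $C$ free of $\delta$ such that, whenever $v(\tau)\le\delta x$,
$$P\Big(\Big|\sum_{\{i,i'\}\in\tau}\Delta_{i,i'}\Big|>C\sqrt\delta\,x\Bigm|\tau\Big)\le2e^{-2x}.$$

It remains to bound $v(\tau)$. Let $\bar w\lesssim x/q_0$ be the average of $w_i$ over the untreated clusters. By Maclaurin's inequality, the expected product of the weights of $j$ untreated clusters drawn without replacement is at most $\bar w^j$. For $\mu>0$, use $e^{\mu t}\le1+e^\mu t$ on $[0,1]$ and expand the resulting product to obtain
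$$\mathrm Ee^{\mu v(\tau)}\le\prod_{i:\ell_i=1}(1+e^\mu w_i\bar w)\le\exp\big(e^\mu O(x^2/q_0)\big)=e^{o(x)}.$$
With $\mu=3/\delta$, this gives $P(v(\tau)>\delta x)\le e^{-2x}$ eventually. Take a union bound over the $B=e^x$ draws. The result follows because $\delta$ was arbitrary. □

*Proof of Theorem 3.2.* For (i), let $x=\log B$ and $s=1/\gamma$, and fix $\varepsilon\in(0,1/2)$. I show that $\hat p_B>e^{-(\gamma+4\varepsilon)x}$ with probability approaching one. The idea is to apply Lemma A.1 to each draw, with $\nu$ taken from a finite grid that does not depend on the draw.

Choose a fixed integer $J$ with $J\varepsilon(1-\rho)\ge7$ for all $\rho$ under consideration. Because $x=o(q)$, there eventually are $0<\nu_1<\dots<\nu_J$ such that
$$\sum_{i\le q}I(\nu_ja_i)=j\varepsilon x,\qquad1\le j\le J.$$
Let $F_{b,j}$ and $H_{b,j}$ be the quantities in Lemma A.1 for $\tau_b$ and $\nu_j$. Lemma A.4 applies with $u_i=\nu_ja_i$ for each $j$.

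I first bound $F_{b,j}$. Let $\delta=1/(1+\varepsilon/2)$ and $\varphi(y)=\log(1+\delta\tanh y)$. By concavity, $\delta\log(1+\tanh y)\le\varphi(y)$. Lemma A.4 then gives, uniformly in $b$,
$$\delta F_{b,j}\le\sum_{i:\ell_i=1}\varphi(\eta_iu_i)+\sum_{\substack{i:\ell_i=-1\\ i\text{ used by }\tau_b}}\varphi(\eta_iu_i)+o_P(x).\tag{B.1}$$
The first sum does not depend on $b$, and its exponential has mean one. It is therefore bounded above in probability.

For the second sum, define
$$\zeta_i=\log\big(\rho+(1-\rho)(1+\delta\eta_i\tanh u_i)^s\big).$$
The $\zeta_i$ are independent, satisfy $|\zeta_i|\lesssim\min\{u_i,1\}$, and have nonpositive means by Lemma A.2. Hence $\sum_{i:\ell_i=-1}\zeta_i\le O_P(\sqrt x)$. Condition on $\eta$ and apply Markov's inequality, Lemma A.3 with $g_i=e^{s\varphi(\eta_iu_i)}$, and a union bound. The probability that the second sum in (B.1) exceeds $\gamma(x+x^{3/4})$ for some $b$ is then at most a constant times
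$$\exp\Big(\sum_{i:\ell_i=-1}\zeta_i-x^{3/4}\Big)=o_P(1).$$
Because $\gamma<1$, conclude that $\max_{b,j}F_{b,j}\le(\gamma+\varepsilon)x$ with probability approaching one.

I now turn to $H_{b,j}$. Let $U_{b,j}$ be the sum of $I(\nu_ja_i)$ over the clusters used by $\tau_b$, and set $U_{b,0}=0$. Lemma A.4 with $\varphi=I$ gives $\max_{b,j}|H_{b,j}-U_{b,j}|=o_P(x)$. By construction, $0\le U_{b,j}-U_{b,j-1}\le\varepsilon x$. Lemma A.3 and the bound $1-e^{-t}\ge t/2$ on $[0,\log2]$ yield
$$\mathrm Ee^{-U_{b,J}}\lesssim e^{-(1-\rho)J\varepsilon x/2}\le e^{-7x/2}.$$
It follows that $\min_bU_{b,J}\ge2x$ with probability approaching one. On that event, every $b$ has an index $j$ with
$$(\gamma+2\varepsilon)x\le U_{b,j}\le(\gamma+3\varepsilon)x.$$
With probability approaching one, these indices satisfy $F_{b,j}\le H_{b,j}-2\sqrt{H_{b,j}}$ for all $b$ simultaneously, and Lemma A.1 gives $\hat p_B>e^{-(\gamma+4\varepsilon)x}$. This proves (i) because $\varepsilon$ was arbitrary.

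For (ii), fix $\varepsilon\in(0,1)$ and let
$$r=\lfloor(1-\varepsilon)\gamma\log_2B\rfloor\qquad\text{and}\qquad m=\lceil2r/(1-\rho^2)\rceil=o(q_1).$$
Let $m$ untreated estimates be standard normal. Give all other estimates a variance so small that, with probability approaching one, the sum of their absolute values is below each of these $m$ absolute values. Let $j$ be the number of negative values among the $m$ noisy estimates, so that $j=m/2+o_P(r)$.

Suppose a matching uses exactly $r$ of the noisy clusters, all with negative estimates. Then every set $A$ in (2.1) that contains one of these $r$ pairs has a positive sum, and $p(\tau)\le2^{-r}$. Given the data, a single draw has this property with probability
$$\binom jr(1-\rho)^r\rho^{m-r}e^{o(r)},$$
where I use $m=o(q_1)$. Because $r/j=1-\rho^2+o_P(1)$, Stirling's formula gives $\binom jr=(1-\rho^2)^{-r}\rho^{-2(j-r)}e^{o_P(r)}$. The preceding display therefore equals
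$$\Big(\frac\rho{1+\rho}\Big)^re^{o_P(r)}=B^{-(1-\varepsilon)+o_P(1)}.$$
Hence $P(\hat p_B\le2^{-r})\to1$. Finally, $2^{-r}\le2B^{-(1-\varepsilon)\gamma}\le B^{-\gamma+\varepsilon}$ eventually. □

*Proof of Theorem 3.3.* I start with the upper bound. Let $d=(B/(2q_1))^{1/3}$ and assume $c+d<1$, because the bound is trivial otherwise. Let $u$ be the smallest multiple of $2^{-q}$ that is at least $c+d$. Let $f$ be the indicator of the $u2^q$ vectors $\eta$ with the largest values of $\sum_i\eta_ia_i$, with ties broken arbitrarily. Because all $a_i$ are positive, $f$ is nondecreasing in each coordinate.

Let $f_\tau(\eta)$ be the average of $f$ over the $2^{q_1}$ vectors obtained from $\eta$ by changing both signs in any collection of pairs of $\tau$. If $f(\eta)=0$, then $p(\tau)\ge f_\tau(\eta)$. By Chebyshev's inequality,
$$P(\hat p_B\le c)\le u+B\,\mathrm E(f_\tau-u)^2/d^2.$$

Expand $f=\sum_A\hat f(A)\prod_{i\in A}\eta_i$ in the Walsh basis (O'Donnell, 2014). Averaging retains exactly the terms for which $A$ is a union of pairs, so
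$$\mathrm E(f_\tau-u)^2=\sum_{A\ne\emptyset}\hat f(A)^2\,P(A\text{ is a union of pairs of }\tau).$$
The probability is $1/\binom{q_1}j$ if $A$ contains $j$ clusters from each group, and zero otherwise. It is therefore zero for singletons and at most $1/q_1$ unless $A$ is the full set.

For the full set, let $\partial_if\ge0$ be half the change in $f$ when $\eta_i$ moves from $-1$ to $1$. Then $|\hat f(\{1,\dots,q\})|\le\mathrm E\,\partial_if=\hat f(\{i\})$ for each $i$. Hence $\hat f(\{1,\dots,q\})^2\le q^{-1}\sum_i\hat f(\{i\})^2$. Parseval's identity now gives
$$\mathrm E(f_\tau-u)^2\le\frac{\operatorname{Var}f}{q_1}\le\frac1{4q_1}.$$
Conclude that $P(\hat p_B\le c)\le c+3d/2+4^{-q_1}\le c+\frac32(B/q_1)^{1/3}$. By Jensen's inequality, the preceding display also holds for the average of $f_\tau$ over all matchings. This proves the Remark below the theorem.

For the lower bound, let $X_1$ and $Y_1$ be standard normal and let the variances of all other estimates tend to zero. Outside an event of vanishing probability, $|X_1|$, $|Y_1|$, and $|X_1-Y_1|$ then exceed the sum of all other absolute values. The event $E_1=\{p(\tau_1)\le c\}$ has probability at least $c-2^{-q_1}$ given any draws.

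With probability $(1-1/q_1)-(1-1/q_1)^B$, we have $\tau_1(1)\ne1$ and $\tau_b(1)=1$ for some $b$. Condition on such draws. Let $p'$ be the $p$-value from the other $q_1-1$ pairs of $\tau_b$, and define
$$E_2=\{X_1>Y_1,\ X_1Y_1>0,\ p'\le2c\}.$$
By independence, $E_2$ has probability at least $(c-2^{-q_1})/2$. On $E_2$, we have $p(\tau_b)=p'/2\le c$. Moreover, the two pairs of $\tau_1$ that contain $X_1$ and $Y_1$ have differences of opposite signs. Every set in (2.1) that includes the negative one and excludes the positive one has a negative sum. Hence $p(\tau_1)\ge1/4>c$ on $E_2$, so $E_1$ and $E_2$ are disjoint outside the negligible event. Adding their probabilities gives the lower bound.

The last claim of the theorem follows from the two bounds and $\alpha_B\le\alpha+2^{-q_1}$. □

*Proof of Lemma A.5.* Call the $2K$ intervals $(a_{j+1},a_j)$ and $(-a_j,-a_{j+1})$, $j\le K$, the cells. Identify a pair with a positive difference with the interval $(Y_{\tau(k)},X_k)$, whose length is $D_k$. Each point $t$ in a cell lies in at least $G(t)$ of these intervals.

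Build $R$ in $g$ rounds. In each round, take the intervals not yet selected and select an inclusion-minimal subfamily that covers the same cells. If three intervals share a point, one of them lies in the union of the other two. Each round therefore covers every cell at most twice. At the end, each cell is covered either at least $g$ times or by all positive pairs that contain it.

By (A.2) and $S_j\le g$, the two cells with index $j$ are together covered at least $S_j$ times. Summation by parts gives
$$\sum_{k\in R}D_k\ge\sum_{j\le K}(a_j-a_{j+1})S_j=\sum_{i\le q}\eta_ia_i-W=\sum_{k\le q_1}D_k-W.$$

It remains to bound $|R|$. The cells are covered at most $4gK$ times in total, so at most $4gK/\Lambda$ members of $R$ cover $\Lambda$ or more cells. A member with ranks $i<i'$ has $i\le K$ and covers at least $\min\{i',K+1\}-i$ cells. If it covers fewer than $\Lambda$ cells, then it is close or satisfies $K+1-\Lambda<i\le K$. There are at most $N+\Lambda$ such pairs. □

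*Proof of Lemma A.6.* Let $M=\max\{K,\lceil\sqrt{q_1}\rceil\}$. Considering $\kappa\le q_1^{1/3}$ and $\kappa>q_1^{1/3}$ separately shows that $\log B\le\kappa\log q_1=o(M)$. I claim that the following statements hold for all draws with probability approaching one.

(a) For every $M\le m\le q$, at least $m/16$ pairs contain a rank at most $m$ and have $\eta_i=\eta_{i'}=-1$.

(b) For every $K\le m\le q$, at least $m/4$ of $\eta_1,\dots,\eta_m$ equal $-1$.

(c) For every $K\le m<M$, fewer than $m/8$ of the ranks $1,\dots,m$ have a partner of rank at most $M$.

Given a matching, the count in (a) is binomial with mean at least $m/8$. By the Chernoff bound, (a) fails with probability at most $B\sum_{m\ge M}e^{-m/64}\to0$. By Hoeffding's inequality, (b) fails with probability at most $\sum_{m\ge K}e^{-m/8}\to0$.

Statement (c) is vacuous unless $M=\lceil\sqrt{q_1}\rceil$. If it fails at $m$, then at least $m/16$ of the first $m$ ranks belong to one group and have partners of rank at most $M$. For a single draw and large $q_1$, this has probability at most $2^m(M/q_1)^{m/16}\le q_1^{-m/40}$. Summing over $m\ge K$ and the draws gives at most $2q_1^{\kappa-K/40}\to0$.

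Now assume (a)–(c). For $0<t\le a_{K+1}$, let $m(t)=|\{i:a_i\ge t\}|>K$. At least $m(t)/16$ pairs have $D_k\le-t/2$. If $m(t/2)\ge M$, this follows from (a) with $m=m(t/2)$. Otherwise, (b) and (c) provide at least $m(t)/8$ ranks $i\le m(t)$ with $\eta_i=-1$ whose partners have rank above $M$, and hence absolute value below $t/2$. Integrating gives
$$\sum_{k:D_k<0}\min\{D_k^2,a_{K+1}^2\}\ge\int_0^{a_{K+1}/2}2t\,\frac{m(2t)}{16}\,dt=\frac1{64}\int_0^{a_{K+1}}2t\,m(t)\,dt=\frac{V^2}{64}.\qquad\square$$

*Proof of Lemma A.7.* For large $r$, there are at least $(h!)^{\lfloor r/h\rfloor}\ge(h/e)^{r-h}$ aligned ways of pairing the listed clusters. They are mutually exclusive, and each occurs with probability at least $q_1^{-r}$. The logarithm of the probability that a single draw is aligned is therefore at least
$$-r\log(q_1/\sqrt r)-O(r\log\log r)\ge-(1-\varepsilon+o(1))\log B.$$
The inequality uses $\frac12\kappa\log q_1\le\kappa\log(q_1/\sqrt\kappa)\le\log B$. The result follows because the $B$ draws are independent and $B\to\infty$. □

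*Proof of Theorem 3.4.* The assumptions imply $\kappa\to\infty$. I start with the upper bound. It is trivial if $\kappa=q_1$, so suppose $\kappa<q_1$. Write $y=\log(q_1/\sqrt\kappa)\ge\frac12\log q_1$, so that $\log B=\kappa y$. Fix $\varepsilon\in(0,1/8)$, let $C_0=\sqrt{3/\alpha}$, and put
$$K=\min\{\lceil\kappa^{1+\varepsilon}\rceil,q\},\quad\Lambda=\lceil\kappa^{1/2+2\varepsilon}\rceil,\quad g=\lceil C_0\sqrt K\rceil,\quad z=\lceil\kappa/(1-8\varepsilon)\rceil.$$

I first bound the number of close pairs. Any $z\le q_1$ disjoint pairs occur together with probability $(q_1-z)!/q_1!\le(e/q_1)^z$. A single draw therefore has $z$ or more close pairs with probability at most
$$\binom Kz(2\Lambda)^z\Big(\frac e{q_1}\Big)^z\le\Big(\frac{2e^2K\Lambda}{zq_1}\Big)^z\le\Big(\frac{8e^2\kappa^{1/2+3\varepsilon}}{q_1}\Big)^z\le e^{-(1-7\varepsilon)yz}$$
for large $q_1$. If $z>q_1$, the probability is zero. The right-hand side is $o(1/B)$, so with probability approaching one every draw has fewer than $z$ close pairs.

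By the Kolmogorov and Chebyshev inequalities, $\max_{j\le K}S_j\le g$ and $W\le C_0V$ hold together with probability at least $1-2\alpha/3$. Work on the intersection of these events and, if $K<q$, the event in Lemma A.6. Its probability eventually exceeds $1-\alpha$. For each draw, Lemma A.5 provides a set $R$ with
$$|R|\le z+\Lambda+4gK/\Lambda=\frac{\kappa}{1-8\varepsilon}+o(\kappa)$$
such that the differences outside $R$ sum to at most $C_0V$.

I now show that $p_{-R}$ is bounded away from zero. If $K=q$, then $V=0$ and $p_{-R}\ge1/2$. Otherwise, apply Lemma A.1 to the pairs outside $R$. Choose a constant $C_1$ so large that $H_1=c_0C_1^2/64$ satisfies $C_0C_1\le H_1-2\sqrt{H_1}$. Because $\log(1+\tanh t)\le t$, we have $F\le C_0C_1$ for all $\nu\le C_1/V$.

At $\nu=C_1/V$, the bound $V^2\ge Ka_{K+1}^2$ gives $\nu a_{K+1}\le1$ eventually. All negative differences lie outside $R$, so Lemma A.6 yields $H\ge c_0\nu^2V^2/64=H_1$. By continuity, $H=H_1$ for some $\nu\le C_1/V$. Hence $p_{-R}\ge\frac12e^{-H_1-2\sqrt{H_1}}$.

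Conclude from (A.1) that $\log_2(1/\hat p_B)\le\kappa/(1-8\varepsilon)+o(\kappa)$ with probability at least $1-\alpha$, uniformly over $\mathcal S$. Let $\varepsilon\downarrow0$ to obtain the upper bound for both classes.

Now consider the lower bound for $\mathcal S$. Take $r$ and $h$ from Lemma A.7, fix $\delta\in(\sin^2(\pi\alpha),1)$, and let $m=\lceil\delta r\rceil$. Number $2r$ clusters so that treated and untreated clusters alternate. Give cluster $i\le2r$ an independent fair sign times the integer $2r+1-\max\{i,2m\}$, and give all other clusters the value zero. The estimates are these integer values plus independent uniform noise on $[-1/(2q),1/(2q)]$. This distribution belongs to $\mathcal S$, and the noise changes each sum in (2.1) by at most $1/2$.

Compute $S_j$, $L_j$, and $G$ from the $2r$ nonzero integer values in the given order, and define
$$E=\{S_j\ge2h+1\text{ for all }2m\le j\le2r\}.$$
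Because $h=o(\sqrt r)$, Donsker's theorem shows that $P(E)$ converges to the probability that Brownian motion is positive on $[\delta,1]$. By the arcsine law for its last zero, this probability is $\pi^{-1}\arcsin\sqrt\delta>\alpha$.

On $E$, (A.2) and $|L_j|\le1$ give $G(t)\ge h$ for every noninteger $t$ with $|t|<2r+1-2m$. The $i$-th smallest treated value is then at least as large as the $i'$-th smallest untreated value whenever $i'\le i+h$. Otherwise a noninteger $t$ between them would satisfy $G(t)\le i'-1-i<h$.

Apply Lemma A.7 with both lists in increasing order. On $E$, all integer differences in an aligned matching are nonnegative. Among the $r$ listed pairs, a difference can be zero only if both clusters are among the first $2m$. At least $r-m$ differences are therefore one or larger, and $p(\tau)\le2^{-(r-m)}$. It follows that eventually
$$\log_2(1/\alpha_B)\ge r-m=(1-\varepsilon)(1-\delta)\kappa+O(1).$$
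Let $\varepsilon\downarrow0$ and $\delta\downarrow\sin^2(\pi\alpha)$.

Finally, consider the lower bound for $\mathcal N$. Take $r$ and $h$ from Lemma A.7 with $\varepsilon=1/2$. Let $r$ estimates in each group be standard normal, with order statistics $X_{(i)}$ and $Y_{(i)}$, and compute $G$ from them. Give the other estimates standard deviation $1/q$, so that their absolute values sum to $O_P(1)$. The total $T=\sum_kD_k$ satisfies
$$P(T\ge\sqrt r/2)\to\Phi(-8^{-1/2})>1/3.$$

Let $v_i$ be the difference of $X_{(i)}$ and $Y_{(i)}$ after both are clipped to $[-t_0,t_0]$. Then $|v_i|\le|\Phi(X_{(i)})-\Phi(Y_{(i)})|/\Phi'(t_0)$. Uniform order statistics have variance at most $1/(4r)$, so
$$\mathrm E\sum_iv_i^2\le\frac1{2\Phi'(t_0)^2}.$$
For an aligned matching of the sorted lists, write $D_k=v_k+e_k$, with $v_k=0$ for unlisted pairs. Exactly $|G(t)|$ sorted pairs straddle $t$, and each block contains at most $h$ pairs. Hence
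$$\sum_k|e_k|\le\int_{|t|>t_0}|G(t)|\,dt+h(Y_{(r)}-Y_{(1)})+O_P(1).$$
The integral has mean at most $\sqrt{2r}\int_{|t|>t_0}\sqrt{\Phi(t)\Phi(-t)}\,dt$. The other two terms are $o_P(\sqrt r)$.

Choose first $t_0$ and then $C$ so large that $\sum_k|e_k|\le\sqrt r/4$ and $\sum_kv_k^2\le C$ hold for all aligned matchings with probability eventually at least $11/12$. If also $T\ge\sqrt r/2$, then $\sum_k\xi_kD_k\ge T$ implies $\sum_k\xi_kv_k\ge\sqrt r/4$. Hoeffding's inequality gives $p(\tau)\le e^{-r/(32C)}$. By Lemma A.7,
$$\liminf P\big(\hat p_B\le e^{-r/(32C)}\big)\ge1/4>\alpha.$$
The result follows because $r=\lfloor\kappa/2\rfloor$. □

*Proof of Corollary 3.5.* If $\log B/\log q_1$ is unbounded, Theorem 3.4 gives $\alpha_B\to0$ along a subsequence. Conversely, suppose this ratio is bounded but $\alpha_B\to0$ along a subsequence. Choose $B'\ge B$ so that the corresponding $\kappa'$ tends to infinity and $\kappa'=o(\log(1/\alpha_B))$. Then $\alpha_{B'}\le\alpha_B$ contradicts the upper bound in Theorem 3.4. □

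*Proof of Proposition 4.3.* For (i), note that the differences of any given matching are iid $\mathrm N(\beta,\sigma^2)$. The probability that $\sum_kD_k^2/(q_1\sigma^2)$ deviates from one by more than a fixed amount is exponentially small in $q_1$. Because $\log B=o(q_1)$, this ratio converges to one in probability uniformly over the draws. In addition, $\max_k|D_k|=O_P(\sqrt{\log q_1})$ uniformly over all matchings. The Berry–Esseen theorem, applied to the signs in (2.1), gives
$$\hat p_B=\Phi(-Z)+o_P(1),\qquad\text{where }Z=\frac{\sum_kD_k}{\sigma\sqrt{q_1}}\sim\mathrm N(\delta,1).$$
The claim follows because $\Phi(-Z)$ has a fixed continuous distribution.

For (ii), suppose first that $\log B=o(q_1\log q_1)$, so that $\kappa=o(q_1)$. Theorem 3.4 and Corollary 3.5, applied along subsequences, give $\log(1/\alpha_B)=o(q_1)$. With probability approaching one, $\sum_kD_k>0$ and Hoeffding's inequality yields
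$$\frac1{q_1}\log\frac1{p(\tau_1)}\ge\frac{(\sum_kD_k)^2}{2q_1\sum_kD_k^2}=\frac{\beta^2}{2(\beta^2+\sigma^2)}+o_P(1).$$
The test is therefore consistent.

Otherwise, Theorem 3.4 provides an $\varepsilon\in(0,1)$ and a subsequence along which $\alpha_B\le2^{-2\varepsilon q_1}$. Let $d=|\sigma_1-\sigma_0|/2$ and fix a sufficiently small $\beta\in(0,\varepsilon d/4)$. By the law of large numbers, with probability approaching one every matching satisfies
$$0<\sum_kD_k\le2\beta q_1\qquad\text{and}\qquad\sum_k|D_k|\ge\Big|\sum_k|X_k|-\sum_l|Y_l|\Big|\ge dq_1.$$
The positive differences then sum to at least $dq_1/2$. The $\lceil\varepsilon q_1\rceil$ largest of them, or all of them if there are fewer, sum to at least $\varepsilon dq_1/2\ge\sum_kD_k$. By (A.1), every matching has $p(\tau)\ge2^{-\varepsilon q_1-2}$, which eventually exceeds $\alpha_B$. The power against this $\beta$ tends to zero along the subsequence. □
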